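# Passenger Takeoff and Landing Risk in Simultaneous Helicopter Pickup and Delivery by Several Flights: Complexity and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A helicopter that serves an offshore installation normally drops off some employees and collects others. We study how to serve $n$ installations by at most $m$ flights so that the total number of passenger exposures to takeoffs and landings is minimized. Qian, Strusevich, Gribkovskaia and Halskau left this problem open even for unlimited helicopter capacity. For the non-split scenario, in which every installation is visited once, we prove that the uncapacitated problem is strongly NP-hard. Enumerating the flight lengths solves it in $2^{O(\sqrt n)}$ and in $n^{O(m)}$ time, and we show that under the Exponential Time Hypothesis both exponents are optimal up to constant factors. We then give a polynomial-time approximation scheme. For any capacity $Q$ and fixed $\varepsilon>0$, it turns a feasible instance into a schedule with at most $m$ flights, loads at most $(1+\varepsilon)Q$, and risk at most $1+\varepsilon$ times the optimum for capacity $Q$. Neither relaxation can be removed unless P = NP. Under the split scenario, the uncapacitated problem is polynomially solvable.

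**Keywords:** helicopter transportation, takeoff and landing risk, pickup and delivery, machine scheduling, computational complexity, approximation scheme.

## 1 Introduction

Crews of offshore oil and gas installations are changed by helicopter. Every intermediate stop exposes everyone on board to one more landing and one more takeoff. Qian et al. [1, 2] introduced routing models with a risk objective and found that these phases account for most of the risk to passengers.

Qian, Strusevich, Gribkovskaia and Halskau [3] isolated this component of the risk and connected it with parallel machine scheduling. If passengers are only picked up and capacity is ignored, their problem is that of minimizing total completion time on identical machines, which the Shortest Processing Time (SPT) rule solves [4]. A sorting rule also solves simultaneous pickup and delivery by one flight [2].

An ordinary crew change, however, involves both directions of travel and several flights. The authors of [3] report that they know no approach to this case, even without capacities, and that simple list scheduling rules fail. Its complexity is part of the first research goal that they list.

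The closest subsequent work is by Gribkovskaia, Halskau and Kovalyov [5]. They study pickup and delivery with a capacity bound and location-dependent risk coefficients. They prove several cases NP-hard, give dynamic programming algorithms, and identify polynomially solvable cases. Note that capacities make the model contain bin-packing, and location-dependent coefficients make it contain weighted completion time scheduling. The question in [3] concerns the model with neither source of difficulty. To the best of our knowledge, its complexity has remained open, and no approximation scheme has been known for it, with or without capacities.

For the non-split scenario we prove the following.

- The uncapacitated problem is strongly NP-hard. Under the Exponential Time Hypothesis (ETH) it cannot be solved in $2^{o(\sqrt n)}$ time (Theorem 1) or in $f(m)n^{o(m)}$ time (Theorem 2). One simple algorithm matches both bounds.
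- The uncapacitated problem has a polynomial-time approximation scheme (PTAS), with $m$ part of the input. The scheme extends to the capacitated problem if the capacity may be exceeded by a factor $1+\varepsilon$. It uses no additional flights (Theorem 3).

We also show that the uncapacitated problem becomes easy when demands may be split (Theorem 4). Its hardness is therefore caused by the requirement to deliver and collect in the same visit.

In the uncapacitated problem, everything except the numbers of stops of the flights can be optimized in polynomial time. A reduction must therefore encode a hard problem in these numbers alone, with just two parameters per installation. We give two constructions that do this.

Section 2 states the problem and the exact algorithm. Sections 3 and 4 contain the lower bounds and the approximation scheme. Section 5 treats the split scenario, and Section 6 concludes.

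## 2 Problem Formulation and Links with Scheduling and Assignment

Let $N=\{1,\dots,n\}$ be the set of installations. Installation $j$ has a delivery demand $d_j$ and a pickup demand $p_j$, both non-negative integers. For $N'\subseteq N$, write $d(N')$ and $p(N')$ for the corresponding sums.

A flight leaves the heliport with all the people it will deliver, visits distinct installations, and returns with the people it has collected. Its *length* $h$ is the number of installations visited, so it has $h+1$ legs. Its *risk* is the number of passengers on board, summed over the legs. Its *load* is the largest number on board on any leg. An unused flight has length 0.

**Problem SHPD** (Safe Helicopter Pickup and Delivery). Given the demands, a number $m\le n$ and a capacity $Q$, find a schedule $S$ of at most $m$ flights, each of load at most $Q$, that meets all demands and minimizes the total risk $R(S)$.

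The problem is *uncapacitated* if $Q\ge d(N)+p(N)$. Until Section 5 we consider the *non-split* scenario, in which each installation is visited exactly once.

If installation $j$ is in position $k$ of a flight of length $h$, its contribution to $R(S)$ is
$$k\,d_j+(h+1-k)\,p_j=(h+1)\,p_j+k\,(d_j-p_j).\tag{1}$$
This gives the known rule for one flight; see [2].

**Lemma 1.** *For a flight that serves a given set $N'$, non-increasing order of $d_j-p_j$ minimizes both the risk and the load. The load is then $\max\{d(N'),p(N')\}$.*

**Proof:** The claim about risk follows from (1) and the rearrangement inequality. In this order the number of people on board has non-decreasing increments $p_j-d_j$, so it is largest on the first or the last leg. In every order these legs carry $d(N')$ and $p(N')$ people. ∎

With pickups only and no capacity bound, the lengths of optimal flights can be taken to differ by at most one. This fails for Problem SHPD.

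**Example 1.** Let $m=2$, $d_1=p_1=10$, and $d_j=p_j=1$ for $j=2,3,4$. Two flights of length 2 have total risk $33+6=39$. Serving installation 1 alone gives $20+12=32$.

The lengths can be enumerated. This is a standard device in scheduling with positional effects; see, e.g., [6, 7].

**Algorithm Enum** (uncapacitated problem)

**Step 1.** List all partitions of the integer $n$ into at most $m$ flight lengths.

**Step 2.** For each partition, assign the installations to the $n$ positions at minimum total cost (1).

**Step 3.** Output the best schedule found.

There are at most $n^{m-1}$ such partitions, and fewer than $e^{\pi\sqrt{2n/3}}$ [8]. Hence the algorithm takes $O\big(n^3\min\{n^{m-1},e^{\pi\sqrt{2n/3}}\}\big)$ arithmetic operations. Table 1 summarizes the resulting classification.

*Table 1: Complexity and approximability of Problem SHPD*

| Case | Status | Source |
|---|---|---|
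| One flight | polynomial | [2], Lemma 1 |
| Pickup only, uncapacitated | polynomial | [3, 4] |
| Non-split, uncapacitated | strongly NP-hard; exponents of Algorithm Enum optimal up to constants under ETH; PTAS | Theorems 1–3 |
| Non-split, capacitated | risk within $1+\varepsilon$ using capacity $(1+\varepsilon)Q$ | Theorem 3 |
| Split, uncapacitated | polynomial | Theorem 4 |

## 3 Non-Split Scenario: Complexity

Throughout this section the problem is uncapacitated. We use the following known facts.

- Under ETH, 3-SAT cannot be solved in $2^{o(\nu)}$ time, where $\nu$ is the number of variables plus the number of clauses [9].
- Deciding whether a graph with vertex set $V$ has an independent set of size $s$ is W[1]-hard with respect to $s$. Under ETH it cannot be done in $f(s)|V|^{o(s)}$ time for any computable $f$ [10, 11].

### 3.1 An arbitrary number of flights

We first show that the demands can dictate what a flight of each length must contain.

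**Problem FC** (Flight Composition). There are $n\ge2$ installations, divided into $K\le n$ classes, and a number $m\le n$. Installation $j$ has a *window* $W_j\subseteq\{1,\dots,n\}$, consisting of one integer or two consecutive integers. For each $h\in\{1,\dots,n\}$ we are given non-negative integers $c_1(h),\dots,c_K(h)$ with sum $h$. Can the installations be partitioned into exactly $m$ non-empty flights so that every flight of length $h$ has exactly $c_e(h)$ members of each class $e$, and $h\in W_j$ for each of its members $j$?

**Lemma 2.** *Problem FC reduces in polynomial time to the decision version of uncapacitated Problem SHPD, with the same $n$ and $m$ and with integer demands of size $O(n^7)$.*

**Proof:** We construct dual prices for the positions so that all non-empty flights have the same total price. We then choose the demands so that each installation prefers exactly the positions allowed to it.

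*Prices.* Put $b_e(h)=c_1(h)+\dots+c_e(h)$. Say that class $e$ *owns* position $(h,k)$ if $b_{e-1}(h)<k\le b_e(h)$. Define
$$g_e(h,k)=\sum_{i=e}^{K-1}\big(2b_i(h)+1-2k\big),\qquad g(h,k)=\max_e g_e(h,k).$$
The difference $g_e(h,k)-g_{e+1}(h,k)$ is at least $1$ if $k\le b_e(h)$, and at most $-1$ otherwise. Thus the owner attains the maximum, and every other class falls short by at least 1.

Let $\lambda=7n^5$ and
$$F(h)=\frac1h\Big(\lambda-\sum_{k=1}^h g(h,k)\Big),\qquad \varphi(h,k)=g(h,k)+F(h).$$
Then
$$\sum_{k=1}^h\varphi(h,k)=\lambda\qquad(1\le h\le n).\tag{2}$$

*Demands.* Put $f_e(h)=g_e(h,0)+F(h)$ for $1\le h\le n$, and $f_e(n+1)=\lambda/(n+1)$. Both $g_e(h,0)$ and $g(h,k)$ lie in $[0,3n^2]$, so $|f_e(h)-\lambda/h|\le 3n^2$. The numbers $s_e(h)=f_e(h)-f_e(h+1)$ therefore satisfy $s_e(n)\ge0$ and
$$s_e(h)-s_e(h+1)\ge\frac{2\lambda}{h(h+1)(h+2)}-12n^2\ge2\qquad(1\le h<n).\tag{3}$$
For an installation $j$ of class $e$, define rational demands by
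$$p_j=\begin{cases}s_e(a),&W_j=\{a,a+1\},\\ s_e(a)+1,&W_j=\{a\},\end{cases}\qquad d_j=p_j+2(K-e).$$
The function $h\mapsto f_e(h)+p_jh$ on $\{1,\dots,n\}$ has increments $p_j-s_e(h)$. By (3), it equals its minimum $\mu_j$ on $W_j$ and is at least $\mu_j+1$ elsewhere. Moreover,
$$hp_j+k(d_j-p_j)+\varphi(h,k)=\big[f_e(h)+p_jh\big]+\big[g(h,k)-g_e(h,k)\big].\tag{4}$$
The right-hand side equals $\mu_j$ if $h\in W_j$ and $e$ owns $(h,k)$. Otherwise it is at least $\mu_j+1$.

*Equivalence.* Take a schedule $S$ with $m'\le m$ non-empty flights, and sum (4) over the installations. By (1) and (2), the left-hand sides add up to $R(S)-p(N)+m'\lambda$. Put
$$B=p(N)+\sum_j\mu_j-m\lambda .$$
Then $R(S)=B$ if $m'=m$ and every installation is within its window and in a position owned by its class. In all other cases $R(S)\ge B+1$. A schedule of the first kind solves Problem FC. Conversely, a solution of Problem FC gives such a schedule when each flight is sorted by class.

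Finally, multiply the demands by $L=2n(n+1)$ and round them down. The new risk of any schedule $S$ lies between $LR(S)-n(n+1)$ and $LR(S)$. Hence the threshold $\lfloor LB\rfloor$ separates the two cases. ∎

**Theorem 1.** *Uncapacitated Problem SHPD under the non-split scenario is strongly NP-hard. Under ETH it cannot be solved in $2^{o(\sqrt n)}$ time, even if the demands are polynomially bounded in $n$.*

**Proof:** By Lemma 2, it suffices to reduce a 3-SAT formula of size $\nu$ to Problem FC with $n=O(\nu^2)$.

*Equations.* We start with the standard reduction to one-in-three satisfiability (cf. [12]). A clause $a\vee b\vee c$ holds if and only if the equations
$$\bar a+u_1+u_2=1,\qquad b+u_2+u_3=1,\qquad \bar c+u_3+u_4=1$$
can be satisfied by new 0–1 variables $u_1,\dots,u_4$. For every old or new variable $z$, introduce a variable $\bar z$ and the equation $z+\bar z=1$.

We obtain $q=O(\nu)$ equations in $r=O(\nu)$ variables $x_1,\dots,x_r$. Each equation says that two or three distinct variables sum to 1. Every solution has exactly $r/2$ ones. Let $\deg_i\ge1$ be the number of equations that contain $x_i$.

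*Lengths and classes.* Put $a_i=7q+2i$ and $m=5r$. All windows will lie among the $2r$ consecutive lengths $a_1,a_1+1,\dots,a_r,a_r+1$, so the compositions for other lengths can be arbitrary. A vector $x\in\{0,1\}^r$ is represented by the collection $\mathcal F(x)$ that has $3-x_i$ flights of length $a_i$ and $2+x_i$ flights of length $a_i+1$, for each $i$. There are three kinds of classes.

- The class of variable $i$ has $c(a_i)=c(a_i+1)=1$, and $c=0$ at the other lengths in use. It has five installations: two with window $\{a_i\}$, two with window $\{a_i+1\}$, and one with window $\{a_i,a_i+1\}$.
- The class of an equation has $c(a_i)=3$ for all $i$. It has $c(a_i+1)=4$ if $x_i$ occurs in the equation, and $c(a_i+1)=3$ otherwise.
- A filler class takes the remaining positions: $c(a_i)=a_i-1-3q$ and $c(a_i+1)=c(a_i)+1-\deg_i$.

Fix an equation class or the filler class. Put $\alpha_i=c(a_i+1)-c(a_i)$ and $A=\sum_i|\alpha_i|$. We have $A\le3$ for an equation and $A\le3q$ for the filler. In both cases $c(h)\ge A$ at all lengths in use.

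If the class owns $P$ positions in $\mathcal F(0)$, it owns $P+\sum_i\alpha_ix_i$ positions in $\mathcal F(x)$. Give an equation class $P+1$ installations, and give the filler class $P+r/2-q$ installations. If $x$ solves the system, every class then has as many installations as positions. In total, $n=O(r(q+r))=O(\nu^2)$.

*Windows.* For the fixed class, let $P_h(x)$ be the number of its positions in the flights of $\mathcal F(x)$ of length at most $h$. For $a_1\le h\le a_r+1$, put $\theta_h=P_{h-1}(0)+A$. We claim that
$$P_{h-1}(x)\le\theta_h\le P_h(x)\qquad\text{for all }x\in\{0,1\}^r.\tag{5}$$
Indeed, $P_h(x)-P_h(0)$ equals $\sum_{l\le i}\alpha_lx_l$ for $h=a_i+1$, and equals $\sum_{l<i}\alpha_lx_l-c(a_i)x_i$ for $h=a_i$. Both expressions are at most $A$, which gives the first inequality. Both also give $P_h(x)\ge P_{h-1}(0)+2c(h)-A\ge\theta_h$.

By (5), the numbers $\theta_h$ are non-decreasing. The $t$-th installation of the class gets window $\{h,h+1\}$ if $\theta_h<t\le\theta_{h+1}$. It gets $\{a_1\}$ if $t\le\theta_{a_1}$, and $\{a_r+1\}$ if $t>\theta_{a_r+1}$.

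*Equivalence.* Let $x$ solve the system, and take the flights $\mathcal F(x)$. The variable classes clearly fit. For each other class, list its positions in order of flight length and put its $t$-th installation into the $t$-th position. This position belongs to a flight of length $h$ with $P_{h-1}(x)<t\le P_h(x)$. By (5), $\theta_{h-1}<t\le\theta_{h+1}$, where an undefined bound is omitted. Hence $h$ lies in the window.

Conversely, suppose Problem FC has a solution. The class of variable $i$ forces exactly five flights of lengths $a_i$ and $a_i+1$, at least two of each. So the flights form $\mathcal F(x)$ for some $x\in\{0,1\}^r$. Counting the members of an equation class gives $\sum_i\alpha_ix_i=1$, which is that equation. ∎

### 3.2 A small number of flights

In the construction above, each flight has at most two possible lengths. To obtain hardness with few flights, we let one length encode a vertex of a graph. Adjacency is then tested by arithmetic properties of the lengths.

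**Theorem 2.** *Uncapacitated Problem SHPD under the non-split scenario is W[1]-hard with respect to $m$ under Turing reductions. Under ETH it cannot be solved in $f(m)n^{o(m)}$ time for any computable $f$. Both statements hold even if the demands are polynomially bounded in $n$.*

**Proof:** Take a graph with vertex set $V$ and an integer $s$ with $2\le s\le|V|$. Label the vertices by distinct primes $t_v\in(T,2T]$, where $T\ge2$. By the prime number theorem, $T$ can be polynomial in $|V|$.

For each integer $\sigma\in(sT,2sT]$ we construct an instance with $m=2s$, in time polynomial in $|V|$. It decides whether some independent set of size $s$ has label sum $\sigma$. This will prove the theorem.

*Part 1: Arithmetic constraints.* For a closed interval $I$ and a positive integer $t$, let $\chi_I(t)$ be the number of integers $b$ with $b/t\in I$. A *constraint* $(I,c)$ on integers $t_1,\dots,t_s$ requires $\sum_i\chi_I(t_i)\le c$. We use two kinds.

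- For each integer $z\in[2,\sigma]$, take $I=\{1/z\}$, with $c=1$ if $z$ is a label and $c=0$ otherwise. Here $\chi_I(t)$ is 1 if $z$ divides $t$, and 0 otherwise.
- For each edge $uv$, choose integers $0<a<t_u$ and $0<a'<t_v$ with $a't_u-at_v=1$. Take $I=[a/t_u,\,a'/t_v]$ and $c=1$.

In the second kind, the endpoints are Farey neighbours. A fraction $b/t$ strictly between them satisfies
$$t=t_u(a't-bt_v)+t_v(bt_u-at)\ge t_u+t_v>2T.$$
So $\chi_I$ equals 1 at $t_u$ and $t_v$, and 0 at all other labels. Consequently, integers $t_1,\dots,t_s\ge2$ with sum $\sigma$ satisfy all constraints if and only if they are the labels of $s$ distinct, pairwise non-adjacent vertices.

Choose a prime $q$ with $\sigma^2<q\le2\sigma^2$. For a constraint with $I=[\xi,\eta]$, put $a^-=\lfloor q\xi\rfloor$ and $a^+=\lceil q\eta\rceil$. Then $1\le a^-<a^+\le q-1$. Distinct fractions with denominators at most $\sigma$ differ by more than $1/q$, so
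$$\lfloor a^+t/q\rfloor-\lfloor a^-t/q\rfloor=\chi_I(t)\qquad(1\le t\le\sigma).\tag{6}$$

*Part 2: Demands defined by lines.* Let $n=mH-\sigma$, where $H$ is fixed below. A flight of length $H-t$ has *deficit* $t$. In every schedule, the deficits $t_1,\dots,t_m$ are integers, possibly negative, that are at most $H$ and sum to $\sigma$.

A *line* $e$ consists of an affine function $b_e(t)$ with slope $\alpha_e>0$, a weight $\Delta_e>0$ and an integer threshold $B_e$. Given a set of lines and a number $w>0$, define
$$p_j=w+\sum_{e:\,j\le B_e}\Delta_e\alpha_e,\qquad d_j=p_j+\sum_{e:\,j\le B_e}\Delta_e .$$
Let installation $j$ have position $k_j$ in a flight of deficit $t(j)$. By (1),
$$R(S)=R_1+w\sum_{i=1}^m t_i^2-\sum_e\Delta_e\sum_{j\le B_e}\big(b_e(t(j))-k_j\big),$$
where $R_1$ does not depend on $S$.

Put $\psi(b)=\sum_{k\ge1}\max\{b-k,0\}$. The inner sum above is at most $\sum_i\psi(b_e(t_i))$. Equality holds exactly when every flight, with $t$ its deficit, satisfies two conditions:

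- every positive integer $k<b_e(t)$ is a position that holds an installation $j\le B_e$;
- no position $k>b_e(t)$ holds such an installation.

In that case we say that $S$ *respects* $e$. Thus
$$R(S)\ge R_1+\sum_{i=1}^m \Phi(t_i),\qquad \Phi(t)=wt^2-\sum_e\Delta_e\psi(b_e(t)),\tag{7}$$
with equality if and only if $S$ respects all lines. With $\{b\}$ denoting the fractional part, direct summation gives
$$2\psi(b)\le b(b-1)+\{b\}(1-\{b\}),\quad\text{with equality for }b\ge0.\tag{8}$$

*Part 3: The lines.* For each constraint, create a *fan* of $q-1$ lines of weight 2,
$$b(t)=\beta+at/q,\qquad a=1,\dots,q-1 .$$
The lines with $a=a^-$ and $a=a^+$ are the *lower* and *upper* lines of the constraint, and they share the same offset $\beta$. Apart from these pairs, all fan lines have different offsets. The offsets used are $\sigma,2\sigma,\dots,\beta_{\max}$, and we put $H=\beta_{\max}+2\sigma$.

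The threshold of a fan line is $m\beta-s+Z$. Here $Z=\lfloor a^-\sigma/q\rfloor+c$ for the upper line of a constraint $(I,c)$, and $Z=\lfloor a\sigma/q\rfloor$ for all other fan lines. So the thresholds of the upper and lower lines differ by $c$.

With $\Gamma$ the number of constraints, put
$$A=\Gamma\sum_{a=1}^{q-1}\frac{a^2}{q^2},\qquad U=\Gamma\sum_{a=1}^{q-1}\frac aq\Big(1-\frac aq\Big),\qquad C=4U,\qquad w=A+C.$$
Add two more lines:

- line $X$, with $b_X(t)=1+(t-\tfrac54)/H$, weight $5CH$ and threshold $s$;
- line $Y$, with $b_Y(t)=t-2$, weight $2C$ and threshold $\sigma-2s$.

All thresholds lie between 1 and $n$. After multiplication by $q^2$, the demands are polynomially bounded integers. We analyze the unscaled instance.

*Part 4: A lower bound on the risk.* If $q$ does not divide $t$, the numbers $\{at/q\}$ within a fan are a permutation of $1/q,\dots,(q-1)/q$. If $q$ divides $t$, they vanish. By (8), the fans together contribute at most
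$$At^2+\Lambda(t)+U\cdot\mathbf 1_{t\ne0}$$
to $\sum_e\Delta_e\psi(b_e(t))$, for a fixed affine function $\Lambda$. Equality holds for $0\le t<q$. Since $b_X(t)<2$ for $t\le H$, we obtain for all integers $t\le H$
$$\Phi(t)+\Lambda(t)\ \ge\ Ct^2-U\cdot\mathbf 1_{t\ne0}-5C\max\{t-\tfrac54,0\}-2C\psi(t-2),$$
again with equality when also $0\le t<q$.

The right-hand side is 0 for $t=0$. It is $Ct^2-U>0$ for $t=1$ and for $t<0$. For $t\ge2$ it is
$$C\big(t^2-\tfrac14-5t+\tfrac{25}4-(t-2)(t-3)\big)=0 .$$
The number $R_0=R_1-\sum_i\Lambda(t_i)$ does not depend on $S$ and is computable in polynomial time. If all deficits are non-negative, they are at most $\sigma<q$. Hence, by (7), $R(S)\ge R_0$, with equality if and only if $S$ respects all lines and every deficit is either 0 or at least 2.

*Part 5: From a schedule to an independent set.* Let $R(S)=R_0$. We have $b_X(0)<1$, and $1<b_X(t)<2$ for $2\le t\le H$. Since $S$ respects $X$, installations $1,\dots,s$ are exactly the first stops of the flights with positive deficit. There are therefore $s$ such flights, with deficits $t_1,\dots,t_s\ge2$ that sum to $\sigma$.

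Consider a constraint $(I,c)$. Its lower and upper lines take non-integer values at each of these $t_i$. By (6), flight $i$ has $\chi_I(t_i)$ positions strictly between the two values. Each such position holds an installation whose number is above the lower threshold and at most the upper one. There are only $c$ such installations. So all constraints hold, and Part 1 gives the independent set.

*Part 6: From an independent set to a schedule.* Let $t_1,\dots,t_s$ be the labels of an independent set, with sum $\sigma$. Take $s$ *short* flights with these deficits and $s$ *full* flights with deficit 0.

For each line $e$ we choose a set $P_e$ of $B_e$ positions that includes all $k<b_e(t)$ and no $k>b_e(t)$. The sets will form a chain under inclusion. We can then place the installations so that each $P_e$ holds exactly $1,\dots,B_e$, which gives a schedule of risk $R_0$.

Let $P_X$ consist of the first position of each short flight. Let $P_Y$ consist of the first $t_i-2\ge1$ positions of each short flight $i$. For a fan line, take

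- the first $\beta+\lfloor at_i/q\rfloor$ positions of each short flight $i$;
- the first $\beta-1$ positions of each full flight;
- position $\beta$ in the first $z$ full flights, where $z=Z-\sum_{i=1}^s\lfloor at_i/q\rfloor$.

For a line that is not upper, $0\le z\le s-1$. By (6), the values $z^-$ and $z^+$ of a lower and upper pair satisfy
$$z^+=z^-+c-\sum_i\chi_I(t_i)\in[z^-,s].$$
Thus the sets are well defined, have size $m\beta-s+Z$, and are nested within each pair.

A set with offset $\beta$ contains the first $\beta-1$ positions of every flight, and no position beyond $\beta+\sigma-1<H-\sigma$. So all chosen positions exist, and sets with different offsets are nested. All of them contain $P_Y\supseteq P_X$. ∎

## 4 Non-Split Scenario: An Approximation Scheme

We now allow an arbitrary capacity. Let $R^*$ be the smallest risk of a schedule with at most $m$ flights and loads at most $Q$.

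Deciding whether such a schedule exists is NP-complete already for pickups only [3]. So, unless P = NP, a polynomial-time algorithm that answers on every feasible instance with at most $m$ flights must be allowed to exceed $Q$. By Theorem 1, it must also be allowed to exceed $R^*$, however much extra capacity it gets. We show that arbitrarily small relative excesses suffice.

We separate large and small demands as in [13, 14]. The additional difficulty is that the flight lengths fall into logarithmically many geometric ranges, so guessing the number of flights in each range is too expensive. We guess these numbers only where they are small, and let a linear program choose the rest. Its fractional flights are then replaced by whole ones without increasing their total number.

The rounding tool is a standard application of iterative relaxation [15, 16]. We include the proof.

**Lemma 3.** *Consider a feasible linear minimization problem in non-negative variables. Each variable belongs to one item, and the variables of each item sum to 1. The other constraints are hard (a sum of variables is at most 1) or soft (a non-negative linear combination is at most a given number). Suppose that each variable either*

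- *occurs in one hard constraint and no soft one, or*
- *occurs in no hard constraint and has soft coefficients with sum at most 4.*

*Then one can find in polynomial time a 0–1 vector of cost at most the optimum that satisfies the item and hard constraints and exceeds each soft bound by at most 8.*

**Proof:** Repeat the following. Find an optimal vertex, fix its integral variables, and delete a soft constraint whose coefficients on the fractional variables sum to at most 8. The left-hand side of that constraint can later grow by at most 8.

Suppose soft constraints remain but none can be deleted. Let each fractional variable give $1/2$ to its item, $1/2$ to its hard constraint if it has one, and $a/8$ to each soft constraint in which it has coefficient $a$. It gives at most 1 in total. A tight item or hard constraint that contains a fractional variable contains at least two, so it receives at least 1. Each soft constraint receives more than 1. Thus there are more fractional variables than tight constraints containing them, which is impossible at a vertex.

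Once all soft constraints are deleted, a bipartite matching problem remains, and its vertices are integral. ∎

Let $\varepsilon=1/E$ for an integer $E\ge8$. We may assume that $Q>0$ and that no demand exceeds $Q$.

**Sides and ranks.** Put $w_j=\min\{d_j,p_j\}$ and $v_j=|d_j-p_j|$. The *side* of $j$ is *front* if $d_j\ge p_j$, and *rear* otherwise. The *rank* $r_j$ of $j$ is its position counted from the start of its flight if $j$ is front, and from the end if $j$ is rear. By (1), the contribution of $j$ is
$$(h+1)w_j+r_jv_j.\tag{9}$$

**Categories and slots.** Installation $j$ is *large* if $\max\{d_j,p_j\}>\varepsilon^3Q$, and *small* otherwise. The small installations form two *categories*, one for each side. The category of a large installation consists of its side and its two demands rounded down to multiples of $\varepsilon^4Q$.

A *slot* consists of a category and an integer nominal rank $r$. We require $1\le r\le E^2$ for small categories and $0\le r\le2E^4$ for large ones. Installation $j$ *fits* a slot if it has that category and, in the case $r=0$, satisfies $v_j\le\varepsilon w_j$.

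**Patterns and types.** A *pattern* $\kappa$ is a multiset of slots such that

- at most $2E^3$ slots are large;
- no two slots have the same side and the same positive rank;
- the sums $d(\kappa)$ and $p(\kappa)$ of the rounded demands of its large slots are at most $Q$.

The number of patterns depends only on $\varepsilon$. A *type* is a pair $\tau=(\kappa,\ell)$, where $\ell=(1+\varepsilon)^i$ for an integer $i\ge0$ and $|\kappa|\le\ell\le(1+\varepsilon)n$. For fixed $\varepsilon$ there are $O(\log n)$ types.

A *free place* of $\tau$ consists of a side and an integer nominal rank $r\in(E^2,\ell]$ that no slot of $\kappa$ uses on that side. The installations that fit it are the small ones of that side. Slots and free places are both called *places*, and $r(s)$ denotes the nominal rank of place $s$.

**The linear program.** A *guess* consists of non-negative integers $m_\kappa$ with $\sum_\kappa m_\kappa\le m$, and integers $g_\tau\in\{0,\dots,E\}$. There is a variable $y_\tau\ge0$ for the number of flights of type $\tau$. There is a variable $x_{j\tau s}\ge0$ for each place $s$ of $\tau$ that $j$ fits. Writing $\tau=(\kappa,\ell)$, we minimize
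$$\sum_{j,\tau,s}\big((\ell+1)w_j+r(s)v_j\big)x_{j\tau s}\tag{10}$$
subject to
$$\sum_{\tau,s}x_{j\tau s}=1\ \text{ for all }j,\qquad \sum_jx_{j\tau s}\le y_\tau\ \text{ for all }\tau,s,\tag{11}$$
$$\sum_{j,\ s\text{ free}}(1,\,d_j,\,p_j)\,x_{j\tau s}\le\big(\ell-|\kappa|,\ Q-d(\kappa),\ Q-p(\kappa)\big)\,y_\tau\ \text{ for all }\tau,\tag{12}$$
$$\sum_{\ell}y_{(\kappa,\ell)}=m_\kappa,\qquad y_\tau=g_\tau\ \text{ if }g_\tau<E,\qquad y_\tau\ge E\ \text{ if }g_\tau=E.\tag{13}$$
Inequality (12) is read componentwise.

**Algorithm AS**

**Step 1.** For every guess, solve (10)–(13). If the program is feasible, perform Steps 2–4, ignoring types with $y_\tau=0$.

**Step 2.** Create $\lfloor y_\tau\rfloor$ *regular* flights of each type $\tau$, each with its own copy of the places of $\tau$. For each pattern $\kappa$, create $o_\kappa=m_\kappa-\sum_\ell\lfloor y_{(\kappa,\ell)}\rfloor$ *spare* flights, each with a copy of the slots of $\kappa$ and no free places.

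**Step 3.** Distribute each $x_{j\tau s}$ over copies of place $s$.

(a) If $s$ is a slot, give $x_{j\tau s}/y_\tau$ to each regular flight of type $\tau$. Divide any remainder equally among the spare flights of its pattern.

(b) If $s$ is free, give $x_{j\tau s}/\lfloor y_\tau\rfloor$ to each regular flight of type $\tau$.

Treat every share as a separate variable, with the cost coefficient of the variable it came from.

**Step 4.** Round these variables by Lemma 3, with the constraints specified in the proof below. Order each resulting flight by Lemma 1.

**Step 5.** Output the schedule of least risk found. If none was found, report infeasibility.

**Theorem 3.** *For every fixed $\varepsilon=1/E$ with integer $E\ge8$, Algorithm AS runs in polynomial time. If Problem SHPD is feasible under the non-split scenario, it returns a non-split schedule with at most $m$ flights, loads at most $(1+6\varepsilon)Q$, and risk at most $(1+14\varepsilon)R^*$. In particular, the uncapacitated problem has a PTAS.*

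**Proof:** For fixed $\varepsilon$ there are $(m+1)^{O(1)}(E+1)^{O(\log n)}=n^{O(1)}$ guesses. Each takes polynomial time and creates $\sum_\kappa m_\kappa\le m$ flights.

*One guess has value at most $(1+\varepsilon)R^*$.* Take an optimal schedule, ordered by Lemma 1, and consider a non-empty flight of length $h$. Its demands sum to at most $2Q$, so it has at most $2E^3$ large installations.

On each side the values $v_j$ are non-increasing in rank and sum to at most $Q$. Hence $r_jv_j\le Q$. A large installation of rank above $2E^4$ therefore has $v_j<\varepsilon^4Q/2$ and $w_j>\varepsilon^3Q/2$. It fits a slot of rank 0, and we give it one.

Give every other large installation, and every small installation of rank at most $E^2$, a slot of its actual rank. These slots form a pattern $\kappa$. Round $h$ up to a power $\ell$ of $1+\varepsilon$, and put the remaining installations into the free places of $(\kappa,\ell)$ with their actual ranks.

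Let $y_\tau$ and $m_\kappa$ count the flights of each type and pattern, and let $g_\tau=\min\{y_\tau,E\}$. This gives a feasible solution of (11)–(13). By (9), its cost is at most $(1+\varepsilon)R^*$.

*The rounding.* Now consider any feasible guess. After Step 3, a slot of a regular flight carries total value at most 1, by (11). A slot of a spare flight of pattern $\kappa$ carries at most
$$\frac1{o_\kappa}\sum_\ell\big(y_{(\kappa,\ell)}-\lfloor y_{(\kappa,\ell)}\rfloor\big)=1 .$$
These are the hard constraints.

By (13), each $y_\tau$ is an integer or is at least $E$. Thus $y_\tau\le(1+\varepsilon)\lfloor y_\tau\rfloor$. Divide the ranks above $E^2$ into *blocks* of $E$ consecutive ranks. By (11) and (12), the assignment to the free places of a regular flight of type $(\kappa,\ell)$ satisfies the following soft constraints:

- its total value is at most $(1+\varepsilon)(\ell-|\kappa|)$;
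- its deliveries are at most $(1+\varepsilon)(Q-d(\kappa))$;
- its pickups are at most $(1+\varepsilon)(Q-p(\kappa))$;
- on each side, its value within a block is at most $1+\varepsilon$ times the number of free places there.

Divide the delivery and pickup constraints by $\varepsilon^3Q$. A variable for a free place then has four soft coefficients, each at most 1. Lemma 3 applies, and gives an integral assignment of cost at most the value of (10).

*Loads.* The large installations of a flight with pattern $\kappa$ have deliveries at most $d(\kappa)+2E^3\varepsilon^4Q$. The small installations in slots have deliveries at most $2E^2\varepsilon^3Q$. Those in free places have deliveries at most $(1+\varepsilon)(Q-d(\kappa))+8\varepsilon^3Q$. The sum is at most $(1+6\varepsilon)Q$. The same holds for pickups, so Lemma 1 gives the bound on the load.

*Lengths.* Let $j$ be assigned by a variable that came from type $(\kappa,\ell)$, and let $h$ be the length of its flight. If the flight uses no free place, then $h\le|\kappa|\le\ell$. This covers all spare flights. Otherwise the flight is regular and $\ell>E^2$, so
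$$h\le(1+\varepsilon)\ell+8\le(1+2\varepsilon)\ell .$$

*Risk.* By Lemma 1, it suffices to bound the risk for one order of each flight. Put front installations before rear ones. On each side, proceed from the outer end in order of positive nominal rank, and put the installations of nominal rank 0 innermost.

An installation of nominal rank $r$ with $1\le r\le E^2$ has actual rank at most $r$. On each side, a block holds at most $(1+\varepsilon)E+8=E+9$ installations, including those in slots. So if $r$ lies in the $b$-th block, the actual rank is at most
$$E^2+b(E+9)\le(1+9\varepsilon)(r+E)\le(1+9\varepsilon)(1+\varepsilon)r .$$
An installation of nominal rank 0 contributes at most $(h+1)(w_j+v_j)\le(1+\varepsilon)(h+1)w_j$.

In every case, contribution (9) is at most $(1+9\varepsilon)(1+\varepsilon)$ times the cost coefficient in (10). For the guess found above, the risk is at most $(1+9\varepsilon)(1+\varepsilon)^2R^*\le(1+14\varepsilon)R^*$. ∎

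Rescaling $\varepsilon$ gives the guarantee stated in the introduction. Theorem 1 excludes a fully polynomial scheme unless P = NP, even without capacities.

## 5 Split Scenario

Under the split scenario, the demands of an installation may be divided among several flights. Each flight still visits an installation at most once. We consider the uncapacitated problem. For $m=1$ it is solved by Lemma 1, so let $m\ge2$.

Let $d_{[1]}\ge\dots\ge d_{[n]}$ and $p_{[1]}\ge\dots\ge p_{[n]}$ be the two lists of demands, sorted separately. We show that the SPT values of both lists can be attained together. Bosman et al. [17] prove a related result on schedules that are simultaneously optimal for two scenarios.

We use König's theorem: the edges of a bipartite multigraph of maximum degree at most $m$ can be properly coloured with $m$ colours, in polynomial time [18].

**Algorithm Split**

**Step 1.** Cut each sorted list into consecutive groups of $m$ installations, the last group possibly smaller. Form a bipartite multigraph in which every installation is an edge between its delivery group and its pickup group.

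**Step 2.** Colour the edges properly with colours $0,\dots,m-1$.

**Step 3.** Let flight $i$ make the deliveries of colour $i$ in non-increasing order of demand, and then the pickups of colour $i+1\pmod m$ in non-decreasing order of demand.

**Theorem 4.** *For $m\ge2$, Algorithm Split solves uncapacitated Problem SHPD under the split scenario in polynomial time. The optimal risk is $\sum_{i=1}^n\lceil i/m\rceil\,(d_{[i]}+p_{[i]})$.*

**Proof:** In any schedule, the first $r$ stops of the flights cover at most $rm$ installations. Hence at least $\sum_{i>rm}d_{[i]}$ delivered passengers fly more than $r$ legs. Summing over $r\ge0$ shows that deliveries contribute at least $\sum_i\lceil i/m\rceil d_{[i]}$. The same argument for the last $r$ stops bounds the contribution of pickups.

In the constructed schedule, no flight visits an installation twice, since its two colours differ. Each flight makes at most one delivery and one pickup from each group. With ties broken by group, a delivery from group $g$ is among the first $g$ stops, and a pickup from group $g$ is among the last $g$. So the lower bound is attained. ∎

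## 6 Conclusions and Future Research

We have determined the complexity of non-split simultaneous pickup and delivery by several uncapacitated flights. Unless P = NP, no priority rule computable in polynomial time can solve it, which explains the difficulty reported in [3]. Under ETH, enumerating the flight lengths is optimal up to constant factors in the exponent, in terms of both $n$ and $m$. Nevertheless, the risk can be approximated arbitrarily well, and this remains true with capacities if they may be slightly exceeded.

These results are theoretical. The hard instances have long flights and growing demands, so they do not apply to an aircraft with a fixed number of seats. The degree of the polynomial that bounds the running time of Algorithm AS grows quickly as $\varepsilon$ decreases.

The following questions remain open:

- Is there a scheme with the guarantee of Theorem 3 whose running time is $f(\varepsilon)$ times a fixed polynomial?
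- Does Theorem 3 extend to the location-dependent risks of [5]?
- How well can split pickup and delivery be approximated when the capacity must be met exactly?
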